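# Supervised PCA as Gaussian Elimination: A Short Proof of Consistency with Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giglio, Xiu and Zhang (2021) prove that supervised principal component analysis (SPCA) estimates risk premia consistently when factors are weak. This note gives a short proof of their theorem from a subset of their assumptions. Each round of SPCA is one step of Gaussian elimination on a single matrix of sample moments. The columns removed in these steps contain all the estimates, and one entrywise induction shows that they are close to their population values. The argument also yields a convergence rate and a short proof of the central limit theorem. Under a standard bound on idiosyncratic covariances, it gives consistency with no separation condition.

Key words: Supervised PCA, weak factors, risk premium, Gaussian elimination, Schur complement

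## 1 Introduction

Principal components can fail to recover the risk premium of a factor to which few test assets are exposed. Giglio, Xiu and Zhang (2021), henceforth GXZ, address this problem with SPCA. Their procedure selects the assets that covary most with the factor of interest, extracts one principal component from them, projects it out of the data, and repeats. Their main result, Theorem 1, says that the resulting estimator is consistent whenever the factors are strong within some unknown subset of the assets. Their Theorem 2 adds asymptotic normality. This note reproves both results.

The idea is as follows. Stack three blocks into one matrix: the sample covariance of returns, their sample covariance with the factor of interest, and their sample mean. A round of SPCA subtracts a rank-one matrix from this stack. The column it subtracts lists the estimated betas, the estimated exposure of the factor of interest, and the estimated risk premium of the new component. At the start, the stack is the sum of a signal of rank $p$, the second-moment matrix of the idiosyncratic errors, and a remainder with uniformly small entries. Each round lowers the rank of the signal by one and leaves the remainder small. The idiosyncratic term is *the same matrix in every round*, and it enters only through a diversified portfolio. Consistency follows by multiplying entries of the subtracted columns.

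The proof in GXZ instead follows the estimated factors as time series. It defines new loadings and new error matrices recursively in each round, bounds their cross-products in further inductions, and rests on ten technical lemmas. None of these objects appears here, and we never need to show that an estimated factor is close to a true one. Our proof of consistency uses one induction and two lemmas of a few lines each. One lemma is a counting inequality, and the other is the textbook perturbation bound for a leading eigenvector.

Several ingredients come from earlier work. The estimator, its population counterpart and the assumptions are due to GXZ. Our counting inequality condenses arguments in their Lemma 3, and we use the gap between scores to identify the selected assets as they do in their Lemma 4. The rank-one update is Wedderburn's rank reduction formula (see Chu et al. (1995)), known in sparse PCA as Schur complement deflation (Mackey (2008)). For inference we use the mimicking-portfolio view of Giglio and Xiu (2021) and the observation in Section 2.9 of GXZ that the estimated factors span certain sparse portfolios. We treat those portfolios much like the diversified projections of Fan and Liao (2022). What this note adds is the application of the update to means and covariances together, with an entrywise bound that the update preserves.

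In related work, Giglio et al. (2023) develop SPCA for prediction. Hounyo and Li (2026) extend that analysis to mixed-frequency data, again by first recovering the factors under a separation condition. Bai and Ng (2023) simplify the theory of ordinary PCA with weaker loadings, where no selection takes place.

Section 2 sets up the model, rewrites the algorithm and states the results. Section 3 concludes. Appendix A lists the assumptions, and Appendix B contains the proofs. All numbering and comparisons refer to the 2021 text of GXZ, not to the later journal version (Giglio et al. (2025)).

## 2 Methodology

### 2.1 Notation

For a time series $x_1,\dots,x_T$, let $X=(x_1,\dots,x_T)$, let $\bar x$ be the sample mean, and let $\bar X=X-\bar x\iota_T^\top$, where $\iota_T$ is a vector of ones. Sample covariances are written
$$C_{xy}=T^{-1}\bar X\bar Y^\top=T^{-1}XY^\top-\bar x\bar y^\top .$$
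The operator norm is $\|\cdot\|$, the largest absolute entry is $\|\cdot\|_{\rm MAX}$, and the $\ell_1$ norm of a vector is $\|\cdot\|_1$. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are in decreasing order. The matrix $A_{[I]}$ keeps the rows of $A$ indexed by $I$, and $A_{[I,I]}$ keeps those rows and columns.

We write $a\lesssim b$ for $a=O(b)$, $a\lesssim_p b$ for $a=O_p(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The abbreviation w.p.a.1 means "with probability approaching one."

### 2.2 Model Setup

The $N$ excess returns $r_t$ and the $d$ factors of interest $g_t$ satisfy
$$r_t=\beta\gamma+\beta v_t+u_t,\qquad g_t=\xi+\eta v_t+z_t. \tag{1}$$
Here $v_t$ holds $p$ latent factor innovations with covariance matrix $\Sigma_v$, $u_t$ is idiosyncratic error, and $z_t$ is measurement error. The target is the risk premium $\eta\gamma$.

We let $N,T\to\infty$ with $p$ and $d$ fixed. As in the proofs of GXZ, $\eta$ and $\gamma$ are bounded. They may vary with the sample size, and $\eta$ may have any rank or tend to zero.

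### 2.3 Selection and Projection as Gaussian Elimination

SPCA has two tuning parameters: the number $n=qN$ of assets to select and a threshold $c>0$. The following is Algorithm 5 of GXZ with their selection and stopping rules.

**Algorithm 1 (SPCA).** *Start from $\bar R_{(1)}=\bar R$, $\bar G_{(1)}=\bar G$ and $\bar r_{(1)}=\bar r$. For $k=1,2,\dots$, do the following.*

*S1. Give asset $i$ the score $T^{-1}\|(\bar R_{(k)})_{[i]}\bar G_{(k)}^\top\|_{\rm MAX}$, and let $\hat s_k$ be the $n$th largest score. If $\hat s_k<c$, set $\hat p=k-1$ and stop. Otherwise let $\hat I_k$ be the set of assets with score at least $\hat s_k$.*

*S2. Let $\hat V_{(k)}$ be a leading right singular vector of $(\bar R_{(k)})_{[\hat I_k]}$, written as a row of length $\sqrt T$. Set $\hat\beta_{(k)}=T^{-1}\bar R_{(k)}\hat V_{(k)}^\top$ and $\hat\eta_{(k)}=T^{-1}\bar G_{(k)}\hat V_{(k)}^\top$. Let $\hat\gamma_{(k)}$ be the slope from regressing $\bar r_{(k)}$ on $\hat\beta_{(k)}$ across $\hat I_k$, without an intercept.*

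*S3. Set $\bar R_{(k+1)}=\bar R_{(k)}-\hat\beta_{(k)}\hat V_{(k)}$, $\bar G_{(k+1)}=\bar G_{(k)}-\hat\eta_{(k)}\hat V_{(k)}$ and $\bar r_{(k+1)}=\bar r_{(k)}-\hat\beta_{(k)}\hat\gamma_{(k)}$.*

*Output: $\hat\gamma_g^{SPCA}=\sum_{k\le\hat p}\hat\eta_{(k)}\hat\gamma_{(k)}$.*

Stack the moments and the estimates of round $k$ as
$$\hat S_k=\begin{pmatrix}T^{-1}\bar R_{(k)}\bar R_{(k)}^\top\\ T^{-1}\bar G_{(k)}\bar R_{(k)}^\top\\ \bar r_{(k)}^\top\end{pmatrix},\qquad \hat\ell_k=\begin{pmatrix}\hat\beta_{(k)}\\ \hat\eta_{(k)}\\ \hat\gamma_{(k)}\end{pmatrix}.$$
The score of asset $i$ is the largest absolute entry in column $i$ of the middle block of $\hat S_k$.

Let $\hat\rho_k^2$ be the largest eigenvalue of $|\hat I_k|^{-1}(\hat S_k)_{[\hat I_k,\hat I_k]}$, with $\hat\rho_k>0$. Let $\hat w_k\in\mathbb R^N$ be the left singular vector paired with $\hat V_{(k)}$, scaled to length $|\hat I_k|^{-1/2}$ and padded with zeros. Its restriction to $\hat I_k$ is an eigenvector for $\hat\rho_k^2$, and $\|\hat w_k\|_1\le1$. Then
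$$\hat V_{(k)}=\hat w_k^\top\bar R_{(k)}/\hat\rho_k,\qquad \hat\gamma_{(k)}=\hat w_k^\top\bar r_{(k)}/\hat\rho_k. \tag{2}$$
The first identity holds because $T^{-1}\|\hat w_k^\top\bar R_{(k)}\|^2=\hat\rho_k^2$. The second holds because $\hat\beta_{(k)}$ is proportional to $\hat w_k$ on $\hat I_k$ and $\hat w_k^\top\hat\beta_{(k)}=\hat\rho_k$.

Step S3 lowers the three blocks of $\hat S_k$ by $\hat\beta_{(k)}\hat\beta_{(k)}^\top$, $\hat\eta_{(k)}\hat\beta_{(k)}^\top$ and $\hat\gamma_{(k)}\hat\beta_{(k)}^\top$. Together with (2), this gives
$$\hat\ell_k=\hat S_k\hat w_k/\hat\rho_k,\qquad \hat S_{k+1}=\hat S_k-\hat\ell_k\hat\beta_{(k)}^\top. \tag{3}$$
This is a step of Gaussian elimination in the direction $\hat w_k$, with pivot $\hat\rho_k^2$.

### 2.4 Consistency

Put $\epsilon=(\log NT)^{1/2}(n^{-1/2}+T^{-1/2})$. The tuning conditions of GXZ are
$$c\to0,\qquad \epsilon/c\to0,\qquad n/N_0\to0, \tag{4}$$
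where $N_0$ is the size of a subset of assets within which all factors are strong.

**Theorem 1.** *Suppose that (1), (4) and Assumptions 1–4 hold. Then $\hat p\le p$ w.p.a.1 and*
$$\|\hat\gamma_g^{SPCA}-\eta\gamma\|\lesssim_p c.$$
*In particular, $\hat\gamma_g^{SPCA}\xrightarrow{p}\eta\gamma$.*

Assumptions 1–4 are contained in Assumptions A.1–A.8 of GXZ, so this result contains their Theorem 1. Their additional hypothesis $\log(NT)(N_0^{-1}+T^{-1})\to0$ is implied by (4). Their Assumptions A.5, A.6(ii) and A.7(ii) are not needed for consistency.

### 2.5 Asymptotic Inference on Risk Premia

When $g_t$ loads on every latent factor, the algorithm runs for exactly $p$ rounds w.p.a.1. The estimator then comes from an ordinary regression on $p$ diversified portfolios.

**Theorem 2.** *In addition to the conditions of Theorem 1, suppose that Assumption 5 holds, $\lambda_p(\eta^\top\eta)\gtrsim1$ and $\sqrt T/n\to0$. Then $\hat p=p$ w.p.a.1 and*
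$$\hat\gamma_g^{SPCA}-\eta\gamma=\eta\bar v+T^{-1}ZV^\top\Sigma_v^{-1}\gamma+o_p(T^{-1/2}). \tag{5}$$
*If Assumption 6 also holds and $\eta,\gamma,\Sigma_v$ are fixed, then*
$$\sqrt T(\hat\gamma_g^{SPCA}-\eta\gamma)\xrightarrow{d}\mathcal N(0,J\Pi J^\top),\qquad J=(\gamma^\top\Sigma_v^{-1}\otimes\mathbb I_d,\ \eta).$$

This is Theorem 2 of GXZ, with their covariance matrix written in block form. If the parameters merely converge, the same conclusion holds with their limits in $J$.

### 2.6 Consistency without Separation

Assumption 4, taken from GXZ, requires a proportional gap between the $n$th and $(n+1)$th population scores. It makes the selected sets non-random w.p.a.1, which matters because the operator norm of the errors is controlled only on non-random sets. The same induction works without it if instead, for some symmetric matrix $\Sigma_u$,
$$\|\Sigma_u\|\lesssim1,\qquad \|T^{-1}UU^\top-\Sigma_u\|_{\rm MAX}\lesssim_p(\log N/T)^{1/2}. \tag{6}$$
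Bounds of this kind are standard in covariance estimation; see Fan et al. (2011).

**Proposition 1.** *Theorem 1 remains true when Assumption 4 is replaced by (6).*

Scores and eigenvalues may then be tied. This extension is not used in the proofs of Theorems 1 and 2.

## 3 Conclusions

SPCA is Gaussian elimination on a matrix of sample moments. Supervised selection keeps the pivots away from zero, diversification makes the idiosyncratic term negligible, and the rank of the signal limits the number of rounds. These three facts give consistency without an analysis of the estimated factors.

## A Model Assumptions

Each assumption below is contained in the assumptions of GXZ named in parentheses. Write $D=T^{-1}U(\iota_T,V^\top,Z^\top)$, an $N\times(1+p+d)$ matrix.

**Assumption 1** (A.1, A.2). *The eigenvalues of $\Sigma_v$ are bounded away from zero and infinity, and*
$$\|\bar v\|+\|\bar z\|+\|T^{-1}VV^\top-\Sigma_v\|+\|T^{-1}ZV^\top\|\lesssim_pT^{-1/2}.$$

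**Assumption 2** (A.3). *We have $\|\beta\|_{\rm MAX}\lesssim1$, and some set $I_0$ of $N_0$ assets satisfies $\lambda_p(\beta_{[I_0]}^\top\beta_{[I_0]})\gtrsim N_0$.*

**Assumption 3** (A.4, A.6(i), A.7(i)). *We have $\|U\|_{\rm MAX}\lesssim_p(\log NT)^{1/2}$ and $\|D\|_{\rm MAX}\lesssim_p(\log N/T)^{1/2}$. Every non-random set $I$ satisfies $\|U_{[I]}\|\lesssim_p|I|^{1/2}+T^{1/2}$.*

Replacing $(v_t,\gamma,\beta,\eta)$ by $(\Sigma_v^{-1/2}v_t,\Sigma_v^{-1/2}\gamma,\beta\Sigma_v^{1/2},\eta\Sigma_v^{1/2})$ changes neither the data nor the target, and preserves the bounds in this appendix. Like GXZ, we take $\Sigma_v=\mathbb I_p$ in the following construction and in the proofs.

For an orthogonal projection $Q$ on $\mathbb R^p$, define the population scores
$$a_i(Q)=\|\beta_{[i]}Q\eta^\top\|_{\rm MAX},$$
and let $s(Q)$ be the $n$th largest of them. The population algorithm starts from $Q_1=\mathbb I_p$. If $s(Q_k)<c$, it stops with $\tilde p=k-1$. Otherwise it selects $I_k=\{i:a_i(Q_k)\ge s(Q_k)\}$, takes a unit leading right singular vector $b_k$ of $\beta_{[I_k]}Q_k$, and sets
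$$Q_{k+1}=Q_k-b_kb_k^\top.$$
Since $\beta_{[I_k]}Q_k\ne0$, the vector $b_k$ lies in the range of $Q_k$. Hence the $b_k$ are orthonormal, $Q_k$ is an orthogonal projection of rank $p-k+1$, and $\tilde p\le p$. All these objects are non-random.

**Assumption 4** (A.8). *There is a constant $\theta<1$ such that:*

*(i) $\sigma_2(\beta_{[I_k]}Q_k)\le\theta\,\sigma_1(\beta_{[I_k]}Q_k)$ for $k\le\tilde p$;*

*(ii) the $(n+1)$th largest of the scores $a_i(Q_k)$ is at most $\theta\,s(Q_k)$ for $k\le\tilde p$;*

*(iii) $s(Q_{\tilde p+1})\le\theta c$.*

The last two assumptions are used only for Theorem 2.

**Assumption 5** (A.4, A.5(ii), A.6, A.7). *Every non-random set $I$ satisfies $\|D_{[I]}\|\lesssim_p(|I|/T)^{1/2}$ and $\|\mathbb P_ID_{[I]}\|\lesssim_pT^{-1/2}$, where $\mathbb P_I$ is the orthogonal projection onto the column space of $\beta_{[I]}$.*

**Assumption 6** (A.9). *For some matrix $\Pi$,*
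$$\sqrt T\begin{pmatrix}T^{-1}{\rm vec}(ZV^\top)\\ \bar v\end{pmatrix}\xrightarrow{d}\mathcal N(0,\Pi).$$

## B Mathematical Proofs

### B.1 Proof of Theorem 1

*Proof.* By splitting into at most $p+1$ subsequences, we may take $\tilde p$ constant. Run the sample algorithm for $\tilde p$ rounds, ignoring its stopping rule for now. Put
$$\Lambda=\begin{pmatrix}\beta\\ \eta\\ \gamma^\top\end{pmatrix},\qquad \Omega=\begin{pmatrix}T^{-1}UU^\top\\0\\0\end{pmatrix}.$$
The rows of $\Lambda$ have uniformly bounded length. We show by induction on $k\le\tilde p+1$ that
$$\hat S_k=\Lambda Q_k\beta^\top+\Omega+\Delta_k,\qquad \|\Delta_k\|_{\rm MAX}\lesssim_p\epsilon. \tag{B.1}$$

For $k=1$, model (1) gives
$$\Delta_1=\begin{pmatrix}\beta(C_{vv}-\mathbb I_p)\beta^\top+\beta C_{vu}+C_{uv}\beta^\top-\bar u\bar u^\top\\ \eta(C_{vv}-\mathbb I_p)\beta^\top+\eta C_{vu}+C_{zv}\beta^\top+C_{zu}\\ \bar v^\top\beta^\top+\bar u^\top\end{pmatrix}.$$
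Every product here has inner dimension at most $p$. Assumptions 1–3 therefore give $\|\Delta_1\|_{\rm MAX}\lesssim_p(\log N/T)^{1/2}\le\epsilon$. Now suppose that (B.1) holds for some $k\le\tilde p$.

*Selection.* The middle block of $\Omega$ is zero. Each sample score thus differs from $a_i(Q_k)$ by at most $\|\Delta_k\|_{\rm MAX}$, and in particular
$$|\hat s_k-s(Q_k)|\le\|\Delta_k\|_{\rm MAX}=o_p(c). \tag{B.2}$$
By Assumption 4(ii), $I_k$ has exactly $n$ elements, and their population scores exceed all others by at least $(1-\theta)c$. Hence $\hat I_k=I_k$ w.p.a.1, and we work on that event.

*Pivot.* Let $\rho_k^2$ be the largest eigenvalue of $A=n^{-1}\beta_{[I_k]}Q_k\beta_{[I_k]}^\top$. Lemma 1(ii) gives $\rho_k\asymp1$, so Assumption 4(i) gives $\lambda_1(A)-\lambda_2(A)\gtrsim1$. Let $w_k$ be the leading eigenvector of $A$, scaled to length $n^{-1/2}$ and padded with zeros. By the singular value decomposition of $\beta_{[I_k]}Q_k$, we can choose its sign so that
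$$Q_k\beta^\top w_k=\rho_kb_k. \tag{B.3}$$
Since $I_k$ is non-random, (B.1) and Assumption 3 give
$$\|n^{-1}(\hat S_k)_{[I_k,I_k]}-A\|\le(nT)^{-1}\|U_{[I_k]}\|^2+\|\Delta_k\|_{\rm MAX}\lesssim_p\epsilon.$$
The sign of $\hat w_k$ affects neither the updates nor the output, so take $\hat w_k^\top w_k\ge0$. Lemma 2 then yields
$$|\hat\rho_k-\rho_k|\lesssim_p\epsilon,\qquad \|\hat w_k-w_k\|_1\le\sqrt n\,\|\hat w_k-w_k\|\lesssim_p\epsilon. \tag{B.4}$$

*Elimination.* By (B.1) and (B.3),
$$\hat S_k\hat w_k-\rho_k\Lambda b_k=\Lambda Q_k\beta^\top(\hat w_k-w_k)+\Delta_k\hat w_k+\Omega\hat w_k.$$
The first two terms on the right are $O_p(\epsilon)$ in the MAX norm, because $\|Mx\|_{\rm MAX}\le\|M\|_{\rm MAX}\|x\|_1$. For the third, Cauchy–Schwarz and Assumption 3 give
$$\|\Omega\hat w_k\|_{\rm MAX}\le T^{-1}\cdot\sqrt T\,\|U\|_{\rm MAX}\cdot\|U_{[I_k]}\|\,n^{-1/2}\lesssim_p\epsilon.$$
Dividing by $\hat\rho_k$ and using (3) and (B.4), we obtain
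$$\|\hat\ell_k-\Lambda b_k\|_{\rm MAX}\lesssim_p\epsilon. \tag{B.5}$$
The update in (3) now reads
$$\Delta_{k+1}=\Delta_k+(\Lambda b_k)(\beta b_k)^\top-\hat\ell_k\hat\beta_{(k)}^\top. \tag{B.6}$$
The vectors $\hat\beta_{(k)}$ and $\beta b_k$ are the top blocks of $\hat\ell_k$ and $\Lambda b_k$, and $\Lambda b_k$ has bounded entries. So (B.5) gives $\|\Delta_{k+1}\|_{\rm MAX}\lesssim_p\epsilon$, completing the induction.

*Stopping.* The bound (B.2) follows from (B.1) alone, so it holds simultaneously for all $k\le\tilde p+1$. With Assumption 4(iii), it gives $\hat s_{\tilde p+1}<c$, and hence $\hat p\le\tilde p\le p$, w.p.a.1. In the round where the algorithm actually stops we have $\hat s_{\hat p+1}<c$. Lemma 1(i) and (B.2) therefore give
$$\|\eta Q_{\hat p+1}\|\lesssim s(Q_{\hat p+1})\lesssim_pc. \tag{B.7}$$
Finally, multiply the last two blocks in (B.5) and sum over $k\le\hat p$:
$$\hat\gamma_g^{SPCA}=\sum_{k\le\hat p}\eta b_kb_k^\top\gamma+O_p(\epsilon)=\eta\gamma-\eta Q_{\hat p+1}\gamma+O_p(\epsilon)=\eta\gamma+O_p(c). \tag{B.8}$$
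□

### B.2 Proof of Theorem 2

*Proof.* If $\hat p<p$, then $Q_{\hat p+1}\ne0$ and $\|\eta Q_{\hat p+1}\|^2\ge\lambda_p(\eta^\top\eta)\gtrsim1$. By (B.7), this event has vanishing probability. We may therefore take $\hat p=\tilde p=p$. Let $\hat W=(\hat w_1,\dots,\hat w_p)$ and $W=(w_1,\dots,w_p)$.

*The estimator is a regression on portfolios.* Stack the $\hat V_{(k)}$ into $\hat V$ and the $\hat\gamma_{(k)}$ into $\hat\gamma$. By S3, the rows of $\bar R_{(k)}$ are orthogonal to all earlier estimated factors, and by (2) so is $\hat V_{(k)}$. Thus $\hat V\hat V^\top=T\mathbb I_p$ and
$$\hat\gamma_g^{SPCA}=\bar G\hat V^\top(\hat V\hat V^\top)^{-1}\hat\gamma.$$
This expression is unchanged when $(\hat V,\hat\gamma)$ is multiplied on the left by an invertible matrix. By (2) and S3,
$$\hat w_k^\top(\bar R,\bar r)=\hat\rho_k(\hat V_{(k)},\hat\gamma_{(k)})+\sum_{j<k}\hat w_k^\top\hat\beta_{(j)}\,(\hat V_{(j)},\hat\gamma_{(j)}),$$
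which is a triangular transformation with positive diagonal. Hence, for any invertible $H$,
$$\hat\gamma_g^{SPCA}=C_{gf}C_{ff}^{-1}\bar f,\qquad f_t=H\hat W^\top r_t. \tag{B.9}$$

By (B.3), $w_k^\top\beta b_j=\rho_kb_k^\top b_j$ for $j\ge k$. So $W^\top\beta(b_1,\dots,b_p)$ is triangular, with bounded entries and diagonal entries $\rho_k\asymp1$. It follows that $W^\top\beta$ has a bounded inverse. By (B.4), $H=(\hat W^\top\beta)^{-1}$ exists w.p.a.1 and is $O_p(1)$. With this choice,
$$f_t=\gamma+v_t+e_t,\qquad e_t=H\hat W^\top u_t.$$

*The portfolio errors are negligible.* The restriction of $w_k$ to $I_k$ lies in the column space of $\beta_{[I_k]}$. Assumption 5 and (B.4) therefore give
$$\|\hat w_k^\top D\|\le\|w_k\|\,\|\mathbb P_{I_k}D_{[I_k]}\|+\|\hat w_k-w_k\|\,\|D_{[I_k]}\|\lesssim_p(n^{-1/2}+\epsilon)T^{-1/2}.$$
Assumption 3 gives $T^{-1}\|\hat w_k^\top U\|^2\lesssim_pn^{-1}+T^{-1}=o(T^{-1/2})$. Consequently $\bar e$, $C_{ev}$, $C_{ez}$ and $C_{ee}$ are all $o_p(T^{-1/2})$. Since $C_{vv}\xrightarrow{p}\mathbb I_p$, equation (B.9) and Assumption 1 give
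$$\begin{aligned}\hat\gamma_g^{SPCA}&=(\eta+C_{zv}C_{vv}^{-1})(\gamma+\bar v)+o_p(T^{-1/2})\\&=\eta\gamma+\eta\bar v+T^{-1}ZV^\top\gamma+o_p(T^{-1/2}).\end{aligned}$$
Undoing the normalization of $\Sigma_v$ gives (5). The limit law follows from Assumption 6 and the identity $ZV^\top x=(x^\top\otimes\mathbb I_d){\rm vec}(ZV^\top)$. □

### B.3 Proof of Proposition 1

*Proof.* Replace the top block of $\Omega$ by $\Sigma_u$. By (6), the bound (B.1) still holds for $k=1$ with $Q_1=\mathbb I_p$. We repeat the induction, now defining $b_k$ and $Q_k$ from the sample. This is allowed because Lemma 1 is uniform in $Q$.

Suppose that (B.1) holds at some $k\le p$, and work on the event that round $k$ is carried out. Then $\hat s_k\ge c$, so w.p.a.1 $\|\Delta_k\|_{\rm MAX}\le\hat s_k/3$. In that case every $i\in\hat I_k$ satisfies
$$a_i(Q_k)\ge2\hat s_k/3\ge s(Q_k)/2>0.$$
Since $|\hat I_k|\ge n$, Lemma 1(ii) shows that, w.p.a.1,
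$$\hat\rho_k^2\ge|\hat I_k|^{-1}\|\beta_{[\hat I_k]}Q_k\|^2-n^{-1}\|\Sigma_u\|-\|\Delta_k\|_{\rm MAX}\gtrsim1.$$
Put $x=Q_k\beta^\top\hat w_k$. By (B.1),
$$\|\hat S_k\hat w_k-\Lambda x\|_{\rm MAX}\le n^{-1/2}\|\Sigma_u\|+\|\Delta_k\|_{\rm MAX}\lesssim_p\epsilon.$$
Multiplying the top block by $\hat w_k^\top$ gives $\hat\rho_k^2=\|x\|^2+O_p(\epsilon)$. Hence (B.5) holds with $b_k=x/\|x\|$, a unit vector in the range of $Q_k$. Set $Q_{k+1}=Q_k-b_kb_k^\top$. Then (B.6) gives (B.1) at $k+1$.

If $p$ rounds are carried out, then $Q_{p+1}=0$ and (B.2) gives $\hat s_{p+1}=o_p(c)$. So $\hat p\le p$ w.p.a.1, and (B.7) and (B.8) follow as before. □

### B.4 Technical Lemmas and Their Proofs

**Lemma 1.** *Suppose that Assumption 2 holds and $n/N_0\to0$. For all large $T$, uniformly over orthogonal projections $Q$ and nonempty sets $I$:*

*(i) $\|\eta Q\|\lesssim s(Q)$;*

*(ii) if $a_i(Q)\ge s(Q)/2>0$ for all $i\in I$, then $\|\beta_{[I]}Q\|^2\asymp|I|$.*

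*Proof.* (i) Fewer than $n$ scores exceed $s(Q)$, and every score is $\lesssim\|\eta Q\|$. Therefore
$$N_0\|\eta Q\|^2\lesssim\|\beta_{[I_0]}Q\eta^\top\|^2\le d\sum_{i\in I_0}a_i(Q)^2\lesssim n\|\eta Q\|^2+N_0\,s(Q)^2.$$
Because $n/N_0\to0$, the first term on the right can be absorbed into the left.

(ii) For $i\in I$, part (i) gives $s(Q)/2\le\|\beta_{[i]}Q\|\,\|\eta Q\|\lesssim\|\beta_{[i]}Q\|\,s(Q)$. As the loadings are bounded, every row of $\beta_{[I]}Q$ has length $\asymp1$. This matrix has $p$ columns, so its operator and Frobenius norms are of the same order. □

The second lemma is the simplest case of the bounds of Weyl and of Davis and Kahan (1970); see also Yu et al. (2015). We include the standard variational proof.

**Lemma 2.** *Let $A$ and $A+E$ be symmetric matrices with unit leading eigenvectors $y$ and $\hat y$, where $y^\top\hat y\ge0$. Suppose that $\kappa=\lambda_1(A)-\lambda_2(A)>0$. Then*
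$$|\lambda_1(A+E)-\lambda_1(A)|\le\|E\|,\qquad \|\hat y-y\|\le4\|E\|/\kappa.$$

*Proof.* The first bound follows from $\lambda_1(A)=\max_{\|x\|=1}x^\top Ax$. For the second, $\hat y$ maximizes the quadratic form of $A+E$ over unit vectors, so
$$\tfrac\kappa2\|\hat y-y\|^2\le\kappa\{1-(y^\top\hat y)^2\}\le y^\top Ay-\hat y^\top A\hat y\le(\hat y-y)^\top E(\hat y+y)\le2\|E\|\,\|\hat y-y\|.$$
□
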